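# Generic Constraint Qualifications for Vector Optimization Problems with Smoothness Independent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider vector optimization problems with $L$ objectives on $R^d$. They are perturbed by adding one linear function to all the objectives and by shifting the right-hand sides of the inequality constraints. Suppose that the constraints are of class $C^{2L}$ and that the equality constraints, if any, have independent gradients. We prove that, for almost every perturbation, the linear independence constraint qualification holds at every local weakly efficient solution. Nothing is assumed about the objectives, and the order $2L$, unlike the order in Sard's theorem, does not depend on $d$. For locally semiconvex objectives, the order $\max\{L,2\}$ suffices. Among integer orders independent of $d$, the first is optimal even for $C^1$ objectives, and the second is optimal for $L\ge2$ even for linear objectives. The results extend to semidefinite constraints. For locally Lipschitz objectives, they yield KKT conditions and exact penalization at all local weakly efficient solutions of almost every perturbed problem.

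**Keywords** Vector optimization problem · Constraint qualification · Sard's theorem · Optimality condition · Exact penalization

## 1 Introduction

Throughout the paper, $|\cdot|$ is the Euclidean norm and $e=(1,\dots,1)^T\in R^L$. Inequalities between vectors, including strict ones, are read componentwise. "Almost every" refers to Lebesgue measure. We write $\mathcal H^\sigma$ for the $\sigma$-dimensional Hausdorff measure, so that $\mathcal H^0$ counts points. For noninteger $s$, $C^s$ denotes the local Hölder class $C^{\lfloor s\rfloor,\,s-\lfloor s\rfloor}$.

Let $\Omega\subseteq R^d$, $F=(f_1,\dots,f_L)^T:\Omega\to R^L$, $u:R^d\to R^m$ and $v:R^d\to R^n$, where $m\ge1$ and $n\ge0$. Let $K\subseteq R^m$ be a closed convex cone with nonempty interior. For $(c,b)\in R^d\times R^m$, we study the problem

$$
\begin{aligned}
(\mathrm{VOP})_{c,b}\qquad \min\quad &F_c(x):=F(x)+\langle c,x\rangle e,\\
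\text{s.t.}\quad & b-u(x)\in K,\quad v(x)=0,\quad x\in\Omega .
\end{aligned}
$$

A feasible point $x$ is *weakly efficient in* an open set $U\ni x$ if no feasible $x'\in U$ satisfies $F_c(x')<F_c(x)$. It is a *local weakly efficient solution* if this holds for some $U$, and a *weakly efficient solution* if it holds for $U=R^d$.

The main case is $\Omega=R^d$ and $K=R^m_+$, where the first constraint reads $u(x)\le b$. The linear independence constraint qualification (LICQ) then requires that the gradients of the equality constraints and of the binding inequality constraints be linearly independent.

Huang, Li and Wu [1], extending work of Ye [2], obtained KKT conditions for weakly efficient solutions in terms of the Michel–Penot (MP) subdifferential [3]. Each of their objectives need only be differentiable at the solution or Lipschitz near it. They also studied exact penalization. Their results assume a constraint qualification or partial calmness at the solution. Such hypotheses are hard to check, since the solutions are unknown and usually form a continuum. One therefore wants to know when they hold automatically at all solutions.

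The classical answer is due to Spingarn and Rockafellar [4]. For inequality constraints of class $C^d$, Sard's theorem gives LICQ at all feasible points for almost every $b$. See [5–7] and [8, Theorem 2.7] for related results. The smoothness required grows with the number of variables, and examples going back to Whitney [9] show that this cannot be avoided if all feasible points are to be covered. The restriction disappears for semialgebraic or definable data [8, 10]. For one objective, Clarke [11] proved calmness for almost every right-hand side of the inequalities. That result concerns a single value function, and it gives neither LICQ nor a conclusion about a whole Pareto set.

We show that, at solutions, the number of objectives can replace the number of variables. For $\Omega=R^d$, $K=R^m_+$ and equality constraints with independent gradients, the results are as follows.

* If $u,v\in C^{2L}$ and $F$ is an arbitrary map, then for almost every $(c,b)$, LICQ holds at every local weakly efficient solution (Theorem 2.1).
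* If the objectives are locally semiconvex, for instance convex or $C^2$, then $u,v\in C^{\max\{L,2\}}$ suffices (Theorem 2.2).
* The first statement fails for constraints of class $C^s$ with any $1\le s<2L$, when $d$ is large enough, even for $C^1$ objectives. The second fails for any $1\le s<L$, even for linear objectives (Theorems 4.1 and 4.2).

For example, a bicriteria problem needs four derivatives of its constraints, whatever its objectives and its dimension. To our knowledge, the first statement is new even for $L=1$.

The proofs combine Morse's decomposition of critical sets [12] with a covering estimate for solutions. That estimate borrows the change of variables of Minty [13] and the quadratic regularization of Moreau [14].

Section 2 proves the genericity theorems, for general cone constraints. Section 3 derives optimality conditions and exact penalization. Section 4 shows that the orders of smoothness are sharp.

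## 2 Nondegeneracy of the Solutions of (VOP)

Fix a partition of $K$ into countably many embedded $C^\infty$ submanifolds, called strata. For $R^m_+$ we take the relatively open faces. For the cone of positive semidefinite matrices we take the sets of constant rank. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1** Let $v(x)=0$, and let $b-u(x)$ lie in the stratum $\Sigma$. The pair $(x,b)$ is *degenerate* if there are $\nu\in R^n$ and a nonzero vector $\mu$, normal to $\Sigma$ at $b-u(x)$, such that
$$u'(x)^T\mu+v'(x)^T\nu=0. \tag{1}$$
Otherwise it is *nondegenerate*. When $b$ is understood, we apply these words to $x$.

Suppose that $v'(x)$ is surjective. Then nondegeneracy is LICQ for $K=R^m_+$, and it is the usual constraint nondegeneracy, or transversality, for semidefinite constraints [7].

**Definition 2.2** A function $f:R^d\to R$ is *locally semiconvex* if every point has a convex neighborhood on which $f+\kappa|\cdot|^2$ is convex for some $\kappa$.

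For $a\in\operatorname{int}K$, let $D_a$ be the set of pairs $(x,b)$ that are degenerate with a vector $\mu$ satisfying $\langle\mu,a\rangle=1$. This set is $\sigma$-compact, being a projection of a $\sigma$-compact set. Since $\operatorname{int}K$ contains a basis of $R^m$, finitely many sets $D_a$ cover all degenerate pairs.

The case $r=1$ of the first lemma is due to Morse [12]. We give the proof because we also need $r=2$.

**Lemma 2.1** *Let $r\in\{1,2\}$ and $k\ge r$. Let $g$ be a vector-valued $C^k$ map on an open subset $O$ of a Euclidean space, with $g'=0$ on $A\subseteq O$. Then $A$ is a countable union of sets $\Phi(Y)$ with the following properties. The set $Y$ lies in an open Euclidean ball $B$, possibly of dimension zero. The map $\Phi$ is a $C^r$ embedding of a neighborhood of $\operatorname{cl}B$ into $O$. Finally,*
$$|g(\Phi(z))-g(\Phi(y))|\le\omega(|z-y|)\,|z-y|^k,\qquad \forall y\in Y,\ z\in B, \tag{2}$$
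*where $\omega$ is bounded and nondecreasing, and $\omega(0+)=0$ if $r=1$.*

*Proof* If $k=r$, cover $O$ by balls with closure in $O$, take the identity for $\Phi$, and use Taylor's formula.

Let $k>r$ and argue by induction. For $x\in A$, let $\ell(x)$ be the least dimension of a $C^{k-1}$ submanifold $M\subseteq O$ that contains $A\cap U$ for some open $U\ni x$. For each $\ell$, countably many such sets $U$, with $\dim M=\ell$, cover $\{x\in A:\ell(x)=\ell\}$.

Let $x\in A\cap U$ and $\ell(x)=\dim M$. Every $C^{k-1}$ function vanishing on $A$ has zero differential along $M$ at $x$. Otherwise its zero set in $M$ would be, near $x$, a submanifold of smaller dimension containing $A$.

Apply this to the entries of $g'$ and take charts of the manifolds $M$. We find that $A$ is a countable union of sets $\psi(A_1)$, where $\psi$ is a $C^{k-1}$ embedding and $(g'\circ\psi)'=0$ on $A_1$. The induction hypothesis for $g'\circ\psi$ decomposes $A_1$ into sets $\Phi_1(Y)$. Put $\Phi=\psi\circ\Phi_1$. Since $g'(\Phi(y))=0$ for $y\in Y$,
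$$|g'(\Phi(z))|\le\omega(|z-y|)\,|z-y|^{k-1},\qquad\forall y\in Y,\ z\in B.$$
Integration along the segment from $y$ to $z$ gives (2), with a constant multiple of $\omega$. □

We next describe the degenerate pairs along a line of right-hand sides.

**Proposition 2.1** *Let $u,v\in C^k$ with $k\ge1$, let $a\in\operatorname{int}K$ and $b^0\in R^m$, and put*
$$Z=\{(x,\beta)\in R^d\times R:(x,b^0+\beta a)\in D_a\}.$$

(i) *$Z$ is a countable union of sets on each of which*
$$|\beta-\beta'|\le\omega(|x-x'|)\,|x-x'|^k \tag{3}$$
*for some nondecreasing $\omega$ with $\omega(0+)=0$.*

(ii) *Let $k\ge2$. The set of $(x,\beta)\in Z$ with $v'(x)$ surjective is a countable union of sets $Z'$ of the following kind. There are an open ball $B$, a $C^2$ map $\varphi:\operatorname{cl}B\to R^d$ with $v\circ\varphi=0$, and a constant $C$. Each $(x,\beta)\in Z'$ has a parameter $y\in B$ with $x=\varphi(y)$. Any two points of $Z'$ satisfy*
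$$|y-y'|\le C|x-x'|,\qquad|\beta-\beta'|\le C|x-x'|^k, \tag{4}$$
*and each point of $Z'$ satisfies*
$$b^0+(\beta+C|z-y|^k)a-u(\varphi(z))\in K,\qquad\forall z\in B. \tag{5}$$

*Proof* Cover each stratum $\Sigma$ by countably many open sets $O$ such that $\Sigma\cap O=h^{-1}(0)$ for a smooth submersion $h$ on $O$. Put
$$H(x,\beta)=\big(v(x),\,h(b^0+\beta a-u(x))\big).$$
Consider a point of $Z$ with $b^0+\beta a-u(x)\in\Sigma\cap O$. Write the vector in (1) as $\mu=(h')^T\eta$. At this point, the differential of $\langle(-\nu,\eta),H\rangle$ is
$$-\nu^Tv'(x)\,dx+\mu^T\big(a\,d\beta-u'(x)\,dx\big)=d\beta .$$

Choose components of $H$ whose gradients at the point form a basis of the span of the gradients of all the components. If $v'(x)$ is surjective, include all the components of $v$. Let $S$ be the set where the chosen components vanish and have independent gradients. Then $S$ is a $C^k$ submanifold through the point, and the map $g=(\beta,H)|_S$ has zero differential at the point. Only countably many pairs $(S,g)$ occur.

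Apply Lemma 2.1 in charts of $S$. We obtain embeddings $\Phi=(\varphi,\chi)$ into $S\subseteq R^d\times R$ satisfying (2). Each $\Phi$ is bi-Lipschitz on $\operatorname{cl}B$, while $\chi(z)-\chi(y)=o(|z-y|)$ uniformly for $y\in Y$. After covering $B$ by smaller balls, we therefore have
$$|y-y'|\le C|\varphi(y)-\varphi(y')|,\qquad\forall y,y'\in Y.$$
Now (2) gives (3) when $r=1$, and (4) when $r=2$.

In case (ii), $v$ vanishes on $S$. On compact subsets of $O$ we have $\operatorname{dist}(\cdot,\Sigma)\le C|h(\cdot)|$, because $h$ is a submersion. Hence (2) gives, with $\beta=\chi(y)$,
$$\operatorname{dist}\big(b^0+\beta a-u(\varphi(z)),K\big)\le C|z-y|^k .$$
Since $a$ is interior to the convex cone $K$, (5) follows after enlarging $C$. □

The following covering estimate is the source of the exponent $2L$.

**Lemma 2.2** *Let $T$ be a bounded set of points $(x,c,t,\beta)\in R^d\times R^d\times R^L\times R$, any two of which satisfy*
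$$\beta'<\beta\quad\Longrightarrow\quad\max_l\,(t'_l-t_l)+\langle c,x'-x\rangle\ge0. \tag{6}$$
*For $0<\delta<1$, the set $T$ can be divided into at most $C\delta^{-d-2L}$ classes, with $C$ independent of $\delta$, such that in each class either $\beta$ is constant, or any two points satisfy*
$$|x-x'|\le6\delta,\qquad|c-c'|\le10\delta .$$

*Proof* First divide $T$ into at most $C\delta^{-d}$ parts, in each of which $|x-c-p|\le\delta$ for a fixed vector $p$. In such a part, put
$$w=t+\tfrac12|x-p|^2e\in R^L .$$
These vectors are bounded independently of $\delta$ and $p$. Divide the part into at most $C\delta^{-2L}$ classes, in each of which $w$ lies in a cube of side $\delta^2$.

Take two points of one class with $\beta'<\beta$. We have
$$t'-t=w'-w-\big(\langle x-p,x'-x\rangle+\tfrac12|x'-x|^2\big)e .$$
It follows from (6) that
$$
\begin{aligned}
0&\le\delta^2-\langle x-c-p,x'-x\rangle-\tfrac12|x'-x|^2\\
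&\le\delta^2+\delta|x'-x|-\tfrac12|x'-x|^2 .
\end{aligned}
$$
Thus $|x'-x|\le3\delta$, and so $|c'-c|\le5\delta$. If $\beta$ is not constant on the class, then two points with equal $\beta$ can both be compared with a third point that has a different $\beta$. This gives the stated bounds. □

We can now prove the main result.

**Theorem 2.1** Generic Nondegeneracy for Arbitrary Objectives. *Let $\Omega\subseteq R^d$ be any set and $F:\Omega\to R^L$ any map. Let $u,v\in C^k$, where $k$ is an integer and $1\le k\le2L$. Then, for almost every $(c,b)$, the degenerate local weakly efficient solutions of $(\mathrm{VOP})_{c,b}$ form an $\mathcal H^{2L-k}$-null set.*

*In particular, if $u,v\in C^{2L}$, then for almost every $(c,b)$ all local weakly efficient solutions are nondegenerate.*

*Proof* Put $\sigma=2L-k$. Fix $a\in\operatorname{int}K$, an open ball $U$ with rational center and radius, and a positive integer $J$. Let $W$ be the closure of the set of all $(x,c,F(x),b)$ of norm at most $J$ such that $x$ is weakly efficient in $U$ for $(\mathrm{VOP})_{c,b}$.

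Any two points $(x,c,t,b)$ and $(x',c',t',b')$ of $W$ satisfy
$$b-b'\in\operatorname{int}K\quad\Longrightarrow\quad\max_l\,(t'_l-t_l)+\langle c,x'-x\rangle\ge0. \tag{7}$$
Indeed, before the closure is taken, $x'$ lies in $U$ and is feasible for $b$, so that $F_c(x')\not<F_c(x)$. The implication passes to the closure because its hypothesis is an open condition and its conclusion is a closed one.

Define the $\sigma$-compact set
$$Q=\{(x,c,b):(x,b)\in D_a,\ (x,c,t,b)\in W\text{ for some }t\},$$
and let $Q_{c,b}\subseteq R^d$ denote its sections. Countably many choices of $(a,U,J)$ account for all degenerate local weakly efficient solutions. It therefore suffices to prove that $\mathcal H^\sigma(Q_{c,b})=0$ almost everywhere.

A set is $\mathcal H^\sigma$-null exactly when its Hausdorff content $\mathcal H^\sigma_\infty$ is zero. The content of the sections of a compact set is upper semicontinuous. Hence the set of $(c,b)$ with $\mathcal H^\sigma(Q_{c,b})>0$ is Borel. By Fubini's theorem, we may fix $b^0$ and prove the assertion for $b=b^0+\beta a$ and almost every $(c,\beta)\in R^{d+1}$.

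Let $Z'$ be one of the countably many sets in Proposition 2.1(i), and put
$$T=\{(x,c,t,\beta):(x,c,t,b^0+\beta a)\in W,\ (x,\beta)\in Z'\}.$$
Let $X(c,\beta)$ be the set of $x$ such that $(x,c,t,\beta)\in T$ for some $t$. We must show that $X(c,\beta)$ is $\mathcal H^\sigma$-null for almost every $(c,\beta)$.

By (7), Lemma 2.2 applies to $T$. Use it with $\delta=1/2,1/3,\dots$, and discard the countably many values of $\beta$ taken on classes where $\beta$ is constant. By (3), each other class projects into a compact set in $(c,\beta)$-space of measure at most $C\omega(6\delta)\delta^{d+k}$. Let $N_\delta(c,\beta)$ count the compact sets that contain $(c,\beta)$. For the remaining values of $\beta$,
$$\mathcal H^\sigma_\infty(X(c,\beta))\le C\delta^\sigma N_\delta(c,\beta).$$
Moreover,
$$\int\delta^\sigma N_\delta\,dc\,d\beta\le C\delta^{\sigma}\,\delta^{-d-2L}\,\omega(6\delta)\,\delta^{d+k}=C\omega(6\delta)\to0 .$$
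Fatou's lemma gives $\liminf_{\delta\to0}\delta^\sigma N_\delta=0$ almost everywhere, and the assertion follows. □

For semiconvex objectives we use one more known fact.

**Lemma 2.3** (See [15]) *Let $L\ge2$ and $A\subseteq R^L$. If $\gamma:A\to R$ satisfies $|\gamma(t)-\gamma(t')|\le C|t-t'|^L$, then $\gamma(A)$ is Lebesgue null.*

*Proof* We may assume that $A$ is compact. By Whitney's extension theorem [16, Chap. VI], $\gamma$ extends to a $C^{L-1,1}$ function on $R^L$ whose gradient vanishes on $A$. Bates [15] proved that the critical values of such a function form a null set. □

**Theorem 2.2** Generic Nondegeneracy for Semiconvex Objectives. *Let $\Omega=R^d$, let $f_1,\dots,f_L$ be locally semiconvex, and let $u,v\in C^{\max\{L,2\}}$. Then, for almost every $(c,b)$, every local weakly efficient solution $x$ of $(\mathrm{VOP})_{c,b}$ at which $v'(x)$ is surjective is nondegenerate.*

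*Proof* If $L=1$, list the objective twice. Thus we may assume that $L\ge2$, and we take $k=L$ in Proposition 2.1.

The map $F$ is locally Lipschitz. For each open ball $U$, the set of $(x,c,b)$ for which some feasible $x'\in U$ satisfies $F_c(x')<F_c(x)$ is therefore $\sigma$-compact. Consequently, local weak efficiency is a Borel condition on $(x,c,b)$.

Fix $a\in\operatorname{int}K$. Consider the parameters $(c,b)$ that admit a local weakly efficient solution $x$ with $(x,b)\in D_a$ and $v'(x)$ surjective. They form an analytic set, so this set and its sections are Lebesgue measurable. By Fubini's theorem, we may fix $b^0$, write $b=b^0+\beta a$, and show that the corresponding pairs $(c,\beta)$ form a null set.

Fix a set $Z'$ from Proposition 2.1(ii) and a bound on $|c|$. Consider the triples $(x,c,\beta)$ such that $(x,\beta)\in Z'$ and $x$ is a local weakly efficient solution. Put
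$$G_l^c(z)=f_l(\varphi(z))+\langle c,\varphi(z)\rangle .$$
The functions $f_l$ are Lipschitz and semiconvex on bounded convex sets, and $\varphi$ is $C^2$. Hence $G_l^c+C|\cdot|^2$ is convex on $B$, with one constant $C$. In particular, the directional derivatives $(G_l^c)'(y;\cdot)$ exist and are sublinear, and
$$G_l^c(z)\ge G_l^c(y)+(G_l^c)'(y;z-y)-C|z-y|^2,\qquad\forall y,z\in B. \tag{8}$$
Let $y$ be the parameter of $(x,\beta)$. We distinguish two kinds of triples.

*Case 1: no direction $\xi$ satisfies $(G^c_l)'(y;\xi)<0$ for all $l$.* By convex separation, there is $\lambda\in R^L_+$ with $\sum_l\lambda_l=1$ such that $\sum_l\lambda_l(G_l^c)'(y;\cdot)\ge0$. Let $(x',c',\beta')$ be another triple of this kind, with weight $\lambda'$. From (8) and (4),
$$\langle\lambda,F(x')-F(x)\rangle+\langle c,x'-x\rangle\ge-C|x'-x|^2 .$$
Exchange the two triples and add the two inequalities. For some constant $C_1$, this gives
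$$\langle c'-c,x'-x\rangle\le C_1|x'-x|^2+C_1|\lambda'-\lambda|\,|x'-x| .$$
With $p=(C_1+1)x-c$, it follows that
$$|x'-x|\le|p'-p|+C_1|\lambda'-\lambda| .$$

The pairs $(p,\lambda)$ lie in a bounded subset of an affine space of dimension $d+L-1$. Cover this subset by $C\delta^{-(d+L-1)}$ sets of diameter $\delta$. On each of them, $x$ and $c$ vary by at most $C\delta$. By (4), $\beta$ varies by at most $C\delta^L$. The pairs $(c,\beta)$ of Case 1 therefore have outer measure at most $C\delta$ for every small $\delta$, so they form a null set.

*Case 2: such a direction $\xi$ exists.* By measurability and Case 1, it suffices to fix $c$ and show that the values $\beta$ of Case 2 form a null set.

Rescale $\xi$ so that all the derivatives are less than $-1$, and put $x_\tau=\varphi(y+\tau\xi)$. By (5), there are a rational ball $U$ and a positive integer $J$ with the following properties. The point $x$ is weakly efficient in $U$. For $0\le\tau\le1/J$, the point $x_\tau$ lies in $U$, is feasible for $b^0+(\beta+J\tau^L)a$, and satisfies
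$$F_c(x_\tau)\le F_c(x)-\tau e .$$

Divide the triples into countably many groups, in each of which $U$ and $J$ are fixed and $t=F_c(x)$ ranges over a set of diameter less than $1/J$. Within a group,
$$|\beta-\beta'|\le J|t-t'|^L. \tag{9}$$
Indeed, suppose that $\beta-\beta'>J|t-t'|^L$, and take $\tau$ slightly larger than $|t-t'|$. Then $x'_\tau\in U$ is feasible for $b^0+\beta a$, and $F_c(x'_\tau)\le t'-\tau e<t$. This contradicts the weak efficiency of $x$ in $U$.

By (9), $\beta$ is a function of $t$ within each group, and Lemma 2.3 completes the proof. □

**Remark 2.1** One may also perturb the objectives independently, replacing $F_c(x)$ by $F(x)+Ax$ with $A\in R^{L\times d}$. If $\Omega=R^d$ and $F$ is continuous, the exceptional set of $(A,b)$ is analytic, as in the last proof. Apply the theorems to $F(x)+A_0x$ for each $A_0$, and use Fubini's theorem on the affine spaces $\{A_0+ec^T:c\in R^d\}$. Thus Theorem 2.2, and Theorem 2.1 with $k=2L$, then hold for almost every $(A,b)$.

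## 3 Optimality Conditions and Exact Penalization for (VOP)

In this section, $\Omega=R^d$ and $v'(x)$ is surjective whenever $v(x)=0$. We also assume one of the following conditions:

(a) $u,v\in C^{2L}$;

(b) $u,v\in C^{\max\{L,2\}}$, and the objectives are locally semiconvex.

The MP subdifferential $\partial^\diamond f(x)$ consists of the vectors $x^*$ such that
$$\langle x^*,\xi\rangle\le\sup_{z}\limsup_{\tau\downarrow0}\frac{f(x+\tau(\xi+z))-f(x+\tau z)}{\tau},\qquad\forall\xi\in R^d .$$

**Theorem 3.1** Generic KKT Condition. *Under the assumptions of this section, let $K=R^m_+$. For almost every $(c,b)$, the following holds at every local weakly efficient solution $x$ of $(\mathrm{VOP})_{c,b}$. If each $f_l$ is Fréchet differentiable at $x$ or Lipschitz near $x$, then there are $\mu\in R^m_+$ and $\nu\in R^n$ such that $\langle\mu,b-u(x)\rangle=0$ and*
$$0\in c+\operatorname{co}\Big\{\bigcup_{l=1}^L\partial^\diamond f_l(x)\Big\}+u'(x)^T\mu+v'(x)^T\nu. \tag{10}$$

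*Proof* By Theorem 2.1 or 2.2, for almost every $(c,b)$, LICQ holds at every local weakly efficient solution $x$. Hence the contingent cone of the feasible set at $x$ equals the linearized cone. The cone generated by the binding $\nabla u_i(x)$ and the vectors $\pm\nabla v_j(x)$ is finitely generated, and so it is closed. These two facts give the Abadie condition of [1].

Adding an inactive constraint that confines the variable to a small ball about $x$ makes $x$ a weakly efficient solution. Theorem 2.1 of [1] states that the Abadie condition yields the KKT inclusion at such a solution, for objectives of the above type. Since $\partial^\diamond(f_l+\langle c,\cdot\rangle)(x)=\partial^\diamond f_l(x)+c$, that inclusion is (10). □

**Theorem 3.2** Generic Exact Penalization. *Under the assumptions of this section, put*
$$P_b(z)=\operatorname{dist}(b-u(z),K)+|v(z)| .$$
*For almost every $(c,b)$, the following holds at every local weakly efficient solution $x$ of $(\mathrm{VOP})_{c,b}$ near which $F$ is Lipschitz. There is $\kappa>0$ such that*
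$$\max_l\big(F_c(z)-F_c(x)\big)_l+\kappa P_b(z)\ge0\quad\text{for all }z\text{ near }x. \tag{11}$$
*Thus $x$ is an unconstrained local weakly efficient solution for $F_c+\kappa P_b\,e$.*

*Proof* By Theorem 2.1 or 2.2, we may assume that $x$ is nondegenerate. Since $v'(x)$ is surjective,
$$(u'(x),v'(x))R^d+\big(T_{b-u(x)}\Sigma\times\{0\}\big)=R^{m+n}.$$
The tangent space of $\Sigma$ lies in the tangent cone of $K$, so Robinson's constraint qualification holds. By [17], each $z$ near $x$ admits a feasible point $z^*$ with $|z-z^*|\le CP_b(z)$. The first term of (11) is Lipschitz near $x$ and is nonnegative at $z^*$. This proves (11). □

**Remark 3.1** For $z$ satisfying the inequality constraints, (11) is the partial calmness inequality of [1], with the maximum of the objective increments in place of their sum. This change is necessary. The version with the sum forces $x$ to minimize the sum of the objectives locally on the feasible set, and a weakly efficient solution need not do so.

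## 4 Sharpness of the Smoothness Assumptions for (VOP)

In both theorems of this section, $\Omega$ is the whole space and the only constraint is one scalar inequality $u(x)\le b$. As in Whitney's example [9], we prescribe the data on a self-similar or Cantor-type set and then extend them.

**Lemma 4.1** *Let $E\subseteq R^d$ be compact and let $\Lambda>0$. For $y\in R^d$, let $x'$ denote any point of $E$ nearest to $y$, and put $r=|y-x'|$.*

(i) *Let $s>1$ be a noninteger. Suppose that $\beta:E\to R$ satisfies $|\beta(x_1)-\beta(x_2)|\le C|x_1-x_2|^s$. Then $\beta$ has an extension $u\in C^s$ such that $u'=0$ on $E$ and*
$$u(y)\ge\beta(x')+\Lambda r^s,\qquad\forall y\in R^d.$$

(ii) *Let $0<\alpha<1$. Suppose that $f:E\to R$ and $p:E\to R^d$ satisfy*
$$|p(x_2)-p(x_1)|\le C|x_2-x_1|^\alpha,\qquad|f(x_2)-f(x_1)-\langle p(x_1),x_2-x_1\rangle|\le C|x_2-x_1|^{1+\alpha}.$$
*Then $f$ has an extension of class $C^{1+\alpha}$ such that*
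$$f(y)\ge f(x')+\langle p(x'),y-x'\rangle+\Lambda r^{1+\alpha},\qquad\forall y\in R^d.$$

*Proof* Whitney's extension theorem [16, Chap. VI] gives extensions satisfying these inequalities with some constant $-C$ in place of $\Lambda$. The regularized distance $\Delta$ from the same chapter is comparable to $r$ and smooth off $E$, and its derivatives of order $j$ are $O(r^{1-j})$. Thus $\Delta^s$, extended by zero, is of class $C^s$ and has zero gradient on $E$. Add a large multiple of $\Delta^s$ in (i), and of $\Delta^{1+\alpha}$ in (ii). □

**Theorem 4.1** Sharpness of the Order $L$. *Let $d=L\ge2$, $F(x)=x$ and $L-1<s<L$. There is $u\in C^s(R^L)$ with the following property. For every sufficiently small $c$ and every irrational $b\in(0,1)$, $(\mathrm{VOP})_{c,b}$ has a weakly efficient solution $x$ at which $u(x)=b$, $u'(x)=0$, and the KKT condition fails.*

*Proof* Let $M$ be a large integer and put $\lambda=M^{-L/s}$, so that $M\lambda\to0$ as $M\to\infty$. Number the vectors $a\in\{0,\dots,M-1\}^L$ by $\iota(a)\in\{0,\dots,M^L-1\}$ in such a way that
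$$\iota(a')<\iota(a)\quad\Longrightarrow\quad\langle e,a'\rangle\ge\langle e,a\rangle .$$
To each sequence $(a_j)_{j\ge1}$ of such vectors, assign
$$x=\sum_j\lambda^ja_j,\qquad\beta=\sum_jM^{-Lj}\iota(a_j).$$
The points $x$ form a compact set $E$, and $\beta$ takes all values in $[0,1]$.

If two sequences first differ at $j$, then
$$x'-x=\lambda^j\big(a'_j-a_j+O(M\lambda)\big),\qquad|\beta'-\beta|\le M^L\lambda^{js}.$$
For large $M$, it follows that $\beta$ is a function on $E$ with $|\beta'-\beta|\le C|x'-x|^s$, and that
$$\beta'<\beta\quad\Longrightarrow\quad\langle e,x'-x\rangle\ge-\tfrac14|x'-x|. \tag{12}$$
Let $u$ be given by Lemma 4.1(i).

For irrational $b\in(0,1)$, exactly one $x\in E$ has $\beta(x)=b$. Let $y\ne x$ be feasible, with nearest point $x'\in E$. Then $\beta'+\Lambda r^s\le b$. Consequently, $\beta'<b$ and $r\le(C/\Lambda)^{1/s}|x'-x|$. If $\Lambda$ is large, (12) gives
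$$\langle e,y-x\rangle>-\tfrac12|y-x| .$$
On the other hand, every $\xi\le0$ satisfies $\langle e,\xi\rangle\le-|\xi|$. By compactness of the unit sphere, for small $c$ every $\xi$ with $(I+ec^T)\xi\le0$ satisfies $\langle e,\xi\rangle\le-|\xi|/2$. Hence $F_c(y)\not<F_c(x)$.

Finally, $u'(x)=0$, while the gradients of the components of $F_c$ are linearly independent. So (10) fails. □

The next example is more delicate, because the degenerate solution has to move with $c$.

**Theorem 4.2** Sharpness of the Order $2L$. *Let $L\ge1$, $2L-1<s<2L$ and $0<\alpha<1$. There are a dimension $d$, a map $F\in C^{1+\alpha}(R^d,R^L)$ and a function $u\in C^s(R^d)$ with the following property. For all $(c,b)$ in a set of positive measure, $(\mathrm{VOP})_{c,b}$ has a weakly efficient solution at which $u=b$ and $u'=0$. If $L\ge3$, the data can be chosen so that the KKT condition also fails at this solution.*

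*Proof* Choose a positive integer $N$ so large that
$$2NL\ge s(N+6),\qquad2N\ge(1+\alpha)(N+6). \tag{13}$$
Then also $N\ge6$ and $N\ge\alpha(N+6)$. Put $d_0=2NL$, fix an odd integer $M\ge16d_0$, and define
$$M_j=3^jM,\qquad\rho_0=1,\qquad\rho_j=(M_1\cdots M_j)^{-1},\qquad\tau_j=\rho_j^{2N+5}M_j^{-2}.$$
Every fixed power of $M_j$ is $O(1/\rho_{j-1})$.

*Step 1: the Cantor set.* A digit at position $j\ge1$ is a pair $(\gamma_j,a_j)$ with
$$\gamma_j\in\mathbb Z^{d_0},\qquad|\gamma_j|_\infty<\tfrac12M_j^N,\qquad a_j\in\{0,\dots,M_j^{2N}-1\}^L .$$
There are $M_j^{d_0}$ choices of $a_j$. Number them by $\iota(a_j)\in\{0,\dots,M_j^{d_0}-1\}$ in decreasing lexicographic order. Thus $\iota(a'_j)<\iota(a_j)$ implies that some coordinate of $a'_j$ exceeds the same coordinate of $a_j$. Also fix a bijection $a_j\mapsto\zeta_j$ onto $M_j^{-4}\{0,\dots,M_j-1\}^{d_0}$.

To each sequence of digits, assign
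$$p_j=\sum_{i\le j}\rho_i^N\gamma_i,\qquad p=\lim_jp_j,\qquad\beta=\sum_j\rho_j^{d_0}\iota(a_j),\qquad t=\sum_j\tau_ja_j,$$
$$x=\sum_j\rho_j^{N+5}(\gamma_j+\zeta_j),\qquad f=\sum_j\Big[\tfrac12(\rho_j^5-\rho_{j+1}^5)|p_j|^2+\rho_j^{N+5}\langle p_j,\zeta_j\rangle\Big].$$
The pair $(p,\beta)$ takes every value in $[-\frac12,\frac12]^{d_0}\times[0,1]$. Summation by parts gives
$$x=\sum_j\big[(\rho_j^5-\rho_{j+1}^5)p_j+\rho_j^{N+5}\zeta_j\big].$$
Therefore, for every $w\in R^{d_0}$,
$$f-\langle w,x\rangle=-\tfrac12\rho_1^5|w|^2+\sum_j\Big[\tfrac12(\rho_j^5-\rho_{j+1}^5)|w-p_j|^2-\rho_j^{N+5}\langle w-p_j,\zeta_j\rangle\Big]. \tag{14}$$

From now on, primes refer to a second sequence that first differs from the given one at position $j$, and we write $\rho=\rho_{j-1}$. The vectors $\gamma_j+\zeta_j$ and $\gamma'_j+\zeta'_j$ differ by at least $M_j^{-4}$ in some coordinate. All later digits together change that coordinate of $x$ by at most $2\rho_j^{N+5}M_{j+1}^{-5}$. Thus there is a constant $\theta>0$ such that
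$$|x'-x|\ge\tfrac12\rho_j^{N+5}M_j^{-4}\ge\theta\rho^{N+6},\qquad\tau_j\ge\theta\rho^{2N+6}. \tag{15}$$
The definitions also give
$$|\beta'-\beta|\le\rho^{2NL},\qquad|p'-p|\le C\rho^N,\qquad|t'-t|\le C\rho^{2N}. \tag{16}$$
Use (14) with $w=p$ for both sequences. The terms with index less than $j$ agree, and $|p-p_i|+|p-p'_i|\le C\rho^N$ for $i\ge j$. Hence
$$|f'-f-\langle p,x'-x\rangle|\le C\rho^{2N}. \tag{17}$$

By (15), the point $x$ determines its sequence. So $\beta$, $p$ and $F:=t+fe$ are functions on the compact set $E$ of all the points $x$. By (13) and (15)–(17), Lemma 4.1(i) applies to $\beta$, and Lemma 4.1(ii) applies to each component of $F$ with gradient $p$. Let $u$ and $F$ denote the extensions. The constant $\Lambda$ is chosen in Step 3.

*Step 2: comparison within $E$.* Call $p\in[-\frac12,\frac12]^{d_0}$ *good* if, for every $i$, each coordinate of $\rho_i^{-N}p$ has distance at least $1/M_i$ from $\frac12+\mathbb Z$. The vectors that are not good have measure at most $\sum_i2d_0/M_i\le1/16$.

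We claim that, if $p$ is good and $\iota(a'_j)\le\iota(a_j)$, then
$$\max_l\big(F(x')-F(x)\big)_l-\langle p,x'-x\rangle\ge\tfrac12\tau_j. \tag{18}$$

Write
$$p-p_i=\rho_i^N\eta_i,\qquad p-p'_i=\rho_i^N(\eta_i+q_i).$$
Then $q_i\in\mathbb Z^{d_0}$, and $|\eta_i|_\infty\le\frac12-1/M_i$ because $p$ is good. Since $q_i$ is an integer vector, $|q_i|_1\le|q_i|^2$. Together with $|\zeta_i|_\infty,|\zeta_i'|_\infty\le M_i^{-3}$, this gives
$$|\eta_i+q_i|^2-|\eta_i|^2\ge\frac{2|q_i|^2}{M_i},\qquad|\langle\eta_i+q_i,\zeta'_i\rangle|+|\langle\eta_i,\zeta_i\rangle|\le\frac{|q_i|^2+d_0}{M_i^3}.$$
Using (14) with $w=p$, we obtain
$$f'-f-\langle p,x'-x\rangle\ge\sum_{i\ge j}\tau_i\Big(\frac{M_i|q_i|^2}{4}-\frac{d_0}{M_i}\Big)\ge\tau_j\Big(\frac{M_j|q_j|^2}{4}-\frac18\Big). \tag{19}$$

The digits after position $j$ change each coordinate of $t$ by at most $\sum_{i>j}\tau_iM_i^{2N}\le\tau_j/8$. If $a'_j\ne a_j$, the choice of $\iota$ gives $\max_l(t'_l-t_l)\ge7\tau_j/8$. If $a'_j=a_j$, then $q_j\ne0$ and $\max_l(t'_l-t_l)\ge-\tau_j/8$. In both cases, (19) yields (18).

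*Step 3: comparison with all feasible points.* Let $p$ be good and let $b\in(0,1)$ be irrational. Take $x\in E$ with these values of $p$ and $\beta$, and put $c=-p$.

Let $y$ be feasible, with nearest point $x'\in E$. Then $\beta'+\Lambda r^s\le b$. If $x'=x$, it follows that $y=x$. Otherwise, let $j$ be the first position where the two sequences differ. Since $\beta'\le b$ and $b$ is irrational, $\iota(a'_j)\le\iota(a_j)$. Lemma 4.1(ii) and (18) give
$$
\begin{aligned}
\max_l\big(F_c(y)-F_c(x)\big)_l&\ge\tfrac12\tau_j-|p'-p|\,r+\Lambda r^{1+\alpha}\\
&\ge\tfrac12\tau_j-\Lambda^{-1/\alpha}|p'-p|^{1+1/\alpha}.
\end{aligned}
$$
Since $N(1+1/\alpha)\ge2N+6$, (15) and (16) show that $|p'-p|^{1+1/\alpha}\le C\tau_j$, with $C$ independent of $\Lambda$. For large $\Lambda$, therefore,
$$\max_l\big(F_c(y)-F_c(x)\big)_l\ge\tfrac14\tau_j>0. \tag{20}$$
So $x$ is weakly efficient, with $u(x)=b$ and $u'(x)=0$. This proves the first assertion with $d=d_0$.

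*Step 4: failure of the KKT condition.* Let $L\ge3$. Add a variable $z\in R$ and put
$$\widetilde F(y,z)=F(y)+ze,\qquad\widetilde u(y,z)=u(y)+\Lambda z^2 .$$
Take $p$, $b$ and $x$ as in Step 3, and use the perturbation $(-p,c_0)$ with $|c_0|<1$.

Let $(y,z)$ be feasible. If $x'=x$, then $(y,z)=(x,0)$. Otherwise (20) holds, and
$$\Lambda z^2\le b-\beta'\le\rho^{2NL}.$$
Since $NL\ge2N+6$, (15) gives $|(1+c_0)z|\le2\Lambda^{-1/2}\tau_j/\theta$. This is less than $\tau_j/4$ when $\Lambda$ is large. Hence $(x,0)$ is weakly efficient.

At $(x,0)$, the gradient of $\widetilde u$ vanishes, while every perturbed objective has $z$-derivative $1+c_0>0$. So (10) fails. □

**Remark 4.1** Let $u$ and $E$ be given by Theorem 4.1 with $L=d$, so that $u\in C^{d-1}$. They show that two features of Theorem 2.1 are needed.

First, the perturbation $c$ cannot be omitted. If the objective is constant and $c=0$, every feasible point is a solution, and LICQ fails at one of them for almost every $b\in(0,1)$.

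Second, shifting equality constraints does not make them regular under an order of smoothness independent of $d$. Take the constraint $u(x)=b$ and the objective equal to $0$ on $E$ and to $1$ elsewhere. For every $c$ and every irrational $b\in(0,1)$, the only feasible point of $E$ is a local solution, and $u'$ vanishes there.

**Remark 4.2** Theorem 4.2 shows that $2L$ is the least integer order valid in all dimensions for the family $(\mathrm{VOP})_{c,b}$. We have not determined the least order for each fixed $d$, or decided the borderline class $C^{2L-1,1}$. We also do not claim that $2L$ is optimal for the larger family of perturbations in Remark 2.1.

## References

1. Huang, N.J., Li, J., Wu, S.Y.: Optimality conditions for vector optimization problems. J. Optim. Theory Appl. **142**, 323–342 (2009)
2. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
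3. Michel, P., Penot, J.-P.: A generalized derivative for calm and stable functions. Differ. Integral Equ. **5**, 433–454 (1992)
4. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
5. Fujiwara, O.: Morse programs: a topological approach to smooth constrained optimization. Math. Oper. Res. **7**, 602–616 (1982)
6. Scholtes, S., Stöhr, M.: How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res. **26**, 851–863 (2001)
7. Shapiro, A.: First and second order analysis of nonlinear semidefinite programs. Math. Program. **77**, 301–320 (1997)
8. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
9. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
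10. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
11. Clarke, F.H.: A new approach to Lagrange multipliers. Math. Oper. Res. **1**, 165–174 (1976)
12. Morse, A.P.: The behavior of a function on its critical set. Ann. Math. **40**, 62–70 (1939)
13. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
14. Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273–299 (1965)
15. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Am. Math. Soc. **117**, 279–283 (1993)
16. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
17. Robinson, S.M.: Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
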